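# The Integrality Gap of Finite-State Crew Rostering Vanishes on Spread Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear relaxations of crew rostering often have no integrality gap, even though employees differ and each activity needs just one of them. We give a general condition under which the gap is small or zero. We assume that each employee's rules permit waiting and dropping activities and can be tracked with $K$ states, and we use the multicommodity flow relaxation that describes each employee exactly. If a fractional solution gives no employee more than $1/D$ of any activity, it can be rounded in randomized polynomial time with expected relative loss at most $2(K/D)^{1/3}$. The bound does not depend on the horizon, the number of employees, or the pattern of qualifications. The worst-case loss tends to zero if and only if $D/K$ tends to infinity. If, in addition, the solution covers all $N$ activities while leaving a fixed fraction of every employee unused, then $D$ of order $K\log N$ guarantees integer rosters covering every activity. This order is best possible for $N\ge K^2$. The proofs rest on a coupling theorem for arbitrary random sets.

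*Subject classifications:* transportation, scheduling, personnel: crew rostering; programming, integer: integrality gap, randomized rounding; networks: multicommodity flows.

## 1. Introduction

In crew rostering, pairings and other activities with fixed times are distributed among named employees. Each employee has qualifications, preassigned duties, and contractual limits that determine which sets of activities form a legal roster. The employees are linked only by the requirement that no activity be assigned twice.

Exact methods exploit this structure. Set-partitioning models use one variable for each legal roster (Ryan 1992, Gamache et al. 1999). Cappanera and Gallo (2004) use one commodity for each employee, and tighten the flow model with inequalities derived from the polyhedron of a single employee. Both approaches rely on the expectation that describing each employee well leaves little gap in the joint problem. The evidence is favorable: in six of the seven airline instances of Cappanera and Gallo, the gap is zero under both objectives and every activity is covered. This paper asks when the expectation can be proved.

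Earlier work gives partial answers. Ryan and Falkner (1988) relate integrality to models in which an activity has few possible successors. With arbitrary qualifications, the problem is NP-hard even if the only rule is that activities must not overlap (Arkin and Silverberg 1987). Sampling the rosters independently retains a fraction $1-\exp(-1)\approx 0.63$ of the fractional value (Bhatia et al. 2007, Fleischer et al. 2011), and this does not improve when activities are shared among many employees. Independent rounding becomes nearly exact when capacities are large (Raghavan and Thompson 1987), but pairings have capacity one.

Two lines of research do obtain nearly exact rounding with unit capacities. The first concerns hypergraph matchings with small codegrees (Kahn 1996; see Gould and Kelly 2025 for recent bounds). There the edge size, which corresponds to the length of a roster, is fixed, and the error bounds depend on it. The second concerns online rounding of fractional matchings with small entries (Cohen and Wajc 2018, Wajc 2020, Blikstad et al. 2024). In our terms, each employee then performs at most one activity. A roster can be arbitrarily long, and each assignment can affect all later ones.

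Here the rosters of all employees are sampled together, one activity at a time, by pivotal sampling (Deville and Tillé 1998, Srinivasan 2001). The negative correlation normally used to analyze this method is lost in our setting. We show that a weaker property is enough: each elementary step changes the distributions of only two employees. Dependence then costs a factor of two in variances and in tail exponents, however many steps are taken.

The model is described in §2, and the coupling theorem is proved in §3. It is applied to the flow relaxation in §4. Lower bounds are given in §5, and §6 discusses limitations.

The main contribution is a pair of thresholds for the relaxation in which each employee is described exactly. Suppose that the rules have $K$ states in the sense of Definition 1, and that a fractional solution has all its assignment variables at most $1/D$.

- The solution can be rounded with relative loss at most $2(K/D)^{1/3}$, for any nonnegative weights, including individual preferences (Theorem 2). The worst-case loss vanishes exactly when $D/K\to\infty$ (Corollary 4).
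- If it covers all $N$ activities using a fraction $1-\varepsilon$ of each employee, and $D\ge 32K\varepsilon^{-3}\ln(2N)$, then all activities can be covered (Theorem 3). For $\varepsilon=1/4$, a value of $D$ of order $K\log(N/K)$ is necessary (Proposition 3).

When time is measured in whole days and weights are at most one, we also determine the worst-case loss per employee and day. It is of order $\sqrt{K/D}$ for $2\le K\le D$ (Theorem 4 and Proposition 2).

## 2. The Model

There are $n$ employees, indexed by $h$, and $N$ activities, indexed by $e$. Activity $e$ starts at time $a_e\in[0,T)$ and can be assigned to at most one employee. Each employee has a separate network. Expanding a network by the states of the rules is a standard device (see, e.g., Côté et al. 2011).

**Definition 1.** A *$K$-state network* has nodes $(s,t)$, where $s\in\{1,\dots,K\}$ and $t$ belongs to a finite subset of $[0,T]$ containing $0$, $T$, and all start times. Its arcs satisfy the following conditions.

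1. Every arc leads to a strictly later time. It is either unlabeled or labeled with one activity $e$, in which case its tail has time $a_e$.
2. For every $s$ and all consecutive times $t<t'$, there is an unlabeled *waiting arc* from $(s,t)$ to $(s,t')$.
3. Every labeled arc has an unlabeled parallel copy.

A *roster* is the set of labels on a path from any node at time $0$ to any node at time $T$.

By condition 3, subsets of rosters are rosters. The number of times and the lengths of the arcs are unrestricted, and the networks of different employees may be unrelated.

Let $P^h$ be the convex hull of the incidence vectors of the rosters of $h$. By flow decomposition, $x^h\in P^h$ if and only if some unit flow from time $0$ to time $T$ carries a total of $x^h_e$ on the arcs labeled $e$, for every $e$. The multicommodity flow relaxation is

$$P=\Big\{x:\ x^h\in P^h\ \ \forall h,\quad \sum_h x^h_e\le 1\ \ \forall e\Big\}.$$

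It gives the same bound as the model with one variable per roster, and it satisfies every inequality valid for a single employee. Let $P_I$ be the convex hull of its 0–1 points, and let

$$P_D=\{x\in P:\ x^h_e\le 1/D\ \ \forall e,h\}$$

be its *spread* part. The objective is to maximize $w\cdot x$ for weights $w^h_e\ge0$. This includes maximizing the number or the total length of the covered activities.

We now verify that the usual airline rules fit Definition 1. Day $t$ is the interval $[t-1,t)$. Activity $e$ occupies $l_e$ consecutive days, the first of which contains $a_e$. It has a ready time $\rho_e$, which includes the required rest and is no earlier than the end of its last day. An employee has an arbitrary set of eligible activities and a set of preassigned working activities. A set of eligible activities is *legal* if, together with the preassigned ones, it obeys the following rules.

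- *Compatibility.* The intervals $[a_e,\rho_e)$ are pairwise disjoint.
- *Working days.* No $p+1$ consecutive days are occupied.
- *Forbidden successions.* If $e'$ begins on the day after $e$ ends, then $e'$ is not in a given set $F_e$.
- *Resources.* For each of $J$ resources, the horizon is divided into periods, such as weeks or months. An activity charges nonnegative integer amounts to the periods that its days meet. Each period has an individual limit, which is at most $U$.

We assume that the empty set is legal. Let $g$ be the number of distinct sets among $\varnothing$ and the sets $F_e$.

**Proposition 1.** *The legal sets are the rosters of a network with $K=g(p+1)(U+1)^J$ states. If compatibility is the only rule, one state suffices.*

**Proof.** Discard every $e$ for which $\{e\}$ is not legal. Under compatibility alone, use an arc from $a_e$ to $\rho_e$ for each remaining $e$.

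In general, subtract the preassigned charges from the limits. Let $\alpha_e$ be the number of consecutive preassigned days immediately before $e$. Let $\beta_e$ be $l_e$ plus the number of consecutive preassigned days immediately after $e$, and let $\tau_e$ be the end of these $\beta_e$ days.

A state is a triple $(d,F,u)$, consisting of a day counter, a forbidden set, and a vector of resource counters. Activity $e$ may start from this state if three conditions hold: $d'=\max\{d,\alpha_e\}+\beta_e\le p$; $e\notin F$; and, for each resource $k$, the sum of $u_k$ and the charge of $e$ to the period containing $a_e$ is within that period's limit. In this case there are two arcs labeled $e$.

- The *continuing* arc ends at time $\max\{\rho_e,\tau_e\}$ in state $(d',F',u')$, where $F'=F_e$ if $\beta_e=l_e$ and $F'=\varnothing$ otherwise.
- The *resting* arc ends at time $\max\{\rho_e,\tau_e+1\}$ in state $(0,\varnothing,u')$.

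On either arc, $u'_k$ is the charge of $e$ to the period containing the head time, plus $u_k$ if that period also contains $a_e$. Times beyond the last day form an extra period without charges. Between consecutive times, add unlabeled arcs that reset $u_k$ to zero for every resource whose period changes. Finally, add the arcs required by conditions 2 and 3.

Along any path, $u_k$ is at least the amount already charged to the current period. Suppose that $e'$ is the next label after $e$. If $a_{e'}<\tau_e+1$, the continuing arc was used. Then $d$ bounds the run of occupied days before $e'$, and $F$ enforces the succession rule. Otherwise, or if $e'$ is the first label, that run consists of $\alpha_{e'}$ preassigned days. Hence every roster is legal.

Conversely, a legal set is obtained from the path that starts in $(0,\varnothing,0)$, resets the resource counters whenever it waits, and uses a continuing arc exactly when its next activity starts before $\tau_e+1$. □

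Real-valued charges can be handled with a tolerance $\eta>0$. If at most $\ell$ activities of a roster meet any period, round each charge down to a multiple of $\eta/\ell$ times the limit. This gives $U\le\ell/\eta$, keeps every legal set, and allows a limit to be exceeded by a factor of at most $1+\eta$.

## 3. Coupling the Rosters

In this section the rosters are arbitrary random sets. We seek a joint distribution that preserves the distribution of each set and makes collisions rare.

**Definition 2.** Let $\mu^1,\dots,\mu^n$ be distributions on finite sets. A *pairwise process* is a random sequence of tuples of distributions $(\nu^1_i,\dots,\nu^n_i)$, $i=0,\dots,M$, with the following properties.

1. $\nu^h_0=\mu^h$, and $\nu^h_M$ is concentrated on a single point $\omega^h$.
2. Given the past, the expectation of $\nu^h_{i+1}$ is $\nu^h_i$.
3. At each step, at most two indices are selected on the basis of the past, and only their distributions change.

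**Lemma 1.** *In a pairwise process, $\omega^h$ has distribution $\mu^h$. For all real functions $\varphi_h$,*

$$\operatorname{Var}\sum_h\varphi_h(\omega^h)\le 2\sum_h\operatorname{Var}\varphi_h(\omega^h),\tag{1}$$

*and for all nonnegative functions $\varphi_h$,*

$$\mathbb E\prod_h\varphi_h(\omega^h)\le\prod_h\big(\mathbb E\,\varphi_h(\omega^h)^2\big)^{1/2}.\tag{2}$$

**Proof.** Write $\nu(\varphi)$ for the mean of $\varphi$ under $\nu$. For every $\varphi$, the sequence $\nu^h_i(\varphi)$ is a martingale from $\mu^h(\varphi)$ to $\varphi(\omega^h)$. This proves the first assertion.

Let $\Delta^h_i$ be the increments of $\nu^h_i(\varphi_h)$. For each $i$, at most two of them are nonzero. Since martingale increments are orthogonal,

$$\operatorname{Var}\sum_h\varphi_h(\omega^h)=\sum_i\mathbb E\Big(\sum_h\Delta^h_i\Big)^2\le2\sum_h\sum_i\mathbb E(\Delta^h_i)^2,$$

which is (1).

For (2), let $\Phi_i=\prod_h\nu^h_i(\varphi_h^2)^{1/2}$. Given the past, all but two of the factors stay fixed in the next step. Applying the Cauchy–Schwarz inequality to those two gives $\mathbb E[\Phi_{i+1}\mid\text{past}]\le\Phi_i$. Hence $\mathbb E\Phi_M\le\Phi_0$. □

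Inequality (2) has the form of Finner's (1992) inequality for functions of independent variables. Processes that change two coordinates while preserving their sum are analyzed by Chekuri et al. (2009) through negative correlation. Bansal (2019) derives concentration from bounds on the covariance of the increments. Lemma 1 is in the same spirit, but applies to arbitrary functions of entire rosters.

An example shows why negative correlation is unavailable. Let $S^1$ be $\varnothing$ or $\{1,2\}$, and let $S^2$ be $\{1\}$ or $\{2\}$, each with probability $1/2$. If activity 1 is to be covered exactly once, then activity 2 is taken by both employees or by neither. The factor 2 in (1) is attained.

For a random subset $S^h$ of $\{1,\dots,N\}$, define

$$q^h_e=\Pr\big(e\in S^h\ \big|\ S^h\cap\{1,\dots,e-1\}\big).$$

This is a function of $S^h$, and its mean is $\Pr(e\in S^h)$.

**Theorem 1.** *Let $S^1,\dots,S^n$ have arbitrary distributions, and fix an order of the employees for each activity. There is a coupling of the sets with the following property. For any activity $e$ and any initial segment $H$ of its order, put*

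$$L=|\{h\in H:e\in S^h\}|,\qquad y=\sum_{h\in H}\Pr(e\in S^h),\qquad \sigma=\sum_{h\in H}\mathbb E(q^h_e)^2 .$$

(i) *If $y\le1$, then $\Pr(L\ge1)\ge y-\sqrt{y\sigma}$.*

(ii) *Suppose that $q^h_e\le\theta$ always holds for all $h\in H$, where $\theta>0$, and let $c$ be a positive integer. Then*

$$\Pr(L<c)\le\exp\Big(-\frac{(y-c)^2}{4\theta y}\Big)\ \text{ if } y\ge c,\qquad \Pr(L>c)\le\exp\Big(-\frac{(c-y)^2}{4\theta c}\Big)\ \text{ if } y\le c.$$

**Proof.** We decide the activities in the order $1,\dots,N$. At the start of stage $e$, the distribution $\nu^h$ is that of $S^h$ conditioned on the decisions already made for $h$. Write

$$\nu^h=\pi_h\nu^{h,1}+(1-\pi_h)\nu^{h,0},$$

where $\nu^{h,1}$ and $\nu^{h,0}$ are further conditioned on $e\in S^h$ and on $e\notin S^h$. Initially $\pi_h=q^h_e$. During the stage, only the coefficients $\pi_h$ that lie strictly between 0 and 1 are changed.

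While there are two such coefficients, take the first two in the order of $e$, say $\pi_h$ and $\pi_k$. Put $b=\min\{1,\pi_h+\pi_k\}$ and $a=\pi_h+\pi_k-b$. Replace the pair by $(b,a)$ with probability $(\pi_h-a)/(b-a)$, and by $(a,b)$ otherwise. This pivotal step preserves the sum and both expectations, and makes at least one coefficient integral. If a single fractional coefficient remains, round it to 0 or 1, preserving its expectation.

The $N$ stages together form a pairwise process, so Lemma 1 applies to the resulting sets.

Fix $e$ and $H$, and let $Z=\sum_{h\in H}q^h_e$. This number is known at the start of stage $e$, and $\mathbb EZ=y$. All pivotal steps take place within $H$ until at most one of its coefficients is fractional. Thus, given the earlier stages, $L\in\{\lfloor Z\rfloor,\lceil Z\rceil\}$ and $L$ has mean $Z$. It follows that

$$\Pr(L\ge1)=\mathbb E\min\{1,Z\}=y-\mathbb E(Z-1)^+.$$

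Since $q^h_e$ is a function of $S^h$ alone, (1) gives $\operatorname{Var}Z\le2\sigma$. If $1/2\le y\le1$, then

$$\mathbb E(Z-1)^+\le\tfrac12\mathbb E|Z-y|\le\sqrt{\sigma/2}\le\sqrt{y\sigma}.$$

If $y<1/2$, then $(Z-1)^+\le (Z-y)^2/(4(1-y))\le(Z-y)^2/2$. In this case $\mathbb E(Z-1)^+\le\min\{y,\sigma\}\le\sqrt{y\sigma}$. This proves (i).

For (ii), we may assume $y>0$. Apply (2) with $\varphi_h=\exp(\lambda q^h_e)$ for $h\in H$ and $\varphi_h=1$ otherwise. By convexity of the exponential on $[0,\theta]$, for every real $\lambda$,

$$\mathbb E\exp(\lambda Z)\le\prod_{h\in H}\Big(1+\frac{\mathbb Eq^h_e}{\theta}\big(\exp(2\lambda\theta)-1\big)\Big)^{1/2}\le\exp\Big(\frac{y}{2\theta}\big(\exp(2\lambda\theta)-1\big)\Big).$$

Because $c$ is an integer, $L<c$ implies $Z<c$, and $L>c$ implies $Z>c$. Choose $\lambda$ with $\exp(2\lambda\theta)=c/y$. In each case, Markov's inequality bounds the probability by $\exp(-\psi/(2\theta))$, where

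$$\psi=c\ln(c/y)-c+y\ge\frac{(c-y)^2}{2\max\{c,y\}}.$$

The last inequality follows from Taylor's formula in $c$ at $c=y$. □

To handle individual weights, we order the employees by decreasing weight, as Braverman et al. (2025) do in online matching.

**Corollary 1.** *Suppose that $\sum_h\Pr(e\in S^h)\le1$ for every $e$. For $w\ge0$, put*

$$W_e=\sum_hw^h_e\Pr(e\in S^h),\qquad Q_e=\sum_hw^h_e\,\mathbb E(q^h_e)^2.$$

*The sets can be coupled so that they contain pairwise disjoint subsets of expected total weight at least $\sum_e\big(W_e-\sqrt{W_eQ_e}\big)$.*

**Proof.** For each $e$, order the employees by decreasing $w^h_e$, and give $e$ to the first employee whose set contains it. For $t\ge0$, the set $H_t=\{h:w^h_e>t\}$ is an initial segment. Let $L_t,y_t,\sigma_t$ be its quantities in Theorem 1. The expected weight obtained from $e$ is

$$\int_0^\infty\Pr(L_t\ge1)\,dt\ge\int_0^\infty\big(y_t-\sqrt{y_t\sigma_t}\big)\,dt .$$

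Now use $\int y_t\,dt=W_e$, $\int\sigma_t\,dt=Q_e$, and the Cauchy–Schwarz inequality. □

## 4. Rounding the Flows

Theorem 1 is useful when conditional probabilities are small, whereas membership in $P_D$ bounds only unconditional ones. The waiting arcs allow us to pass from one to the other.

Number the activities by nondecreasing start time, breaking ties arbitrarily. A unit flow $f$ in an employee's network defines a random walk, which chooses its first node and each subsequent arc in proportion to the flow. Let $S$ be the resulting roster. We omit the index $h$. For a node $v$ at time $a_e$, define

- $f_{ve}$, the flow leaving $v$ on arcs labeled $e$;
- $R_{ve}$, the flow leaving $v$ on arcs that are unlabeled or have a label at least $e$.

Ratios $0/0$ are read as zero.

**Lemma 2.** *The roster $S$ satisfies*

$$\Pr(e\in S)=\sum_vf_{ve},\qquad q_e\le\max_v\frac{f_{ve}}{R_{ve}},\qquad\mathbb Eq_e^2\le\sum_v\frac{f_{ve}^2}{R_{ve}}.$$

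**Proof.** The walk uses each arc with probability equal to its flow, which gives the first identity. Let $E_v$ be the event that the walk visits $v$ and does not leave it on an arc with a label smaller than $e$. For the nodes at time $a_e$, these events are disjoint and have probabilities $R_{ve}$. Outside their union, $e\notin S$.

On $E_v$, the set $S\cap\{1,\dots,e-1\}$ is determined by the walk up to $v$. Given that part of the walk and $E_v$, activity $e$ is chosen with probability $f_{ve}/R_{ve}$. Hence $q_e$ is a conditional expectation of $\sum_v\mathbf 1_{E_v}f_{ve}/R_{ve}$. Both inequalities follow, the second by Jensen's inequality. □

The probability of any given value of $S\cap\{1,\dots,e\}$ is found by one forward pass through the network. The coupling of §3 can therefore be sampled with polynomially many arithmetic operations and biased coin tosses. Polynomial time is meant in this sense below, with the networks as part of the input.

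**Lemma 3.** *Let $x^h\in P^h$ and $0<\varepsilon<1$, and put $\bar x_e=(1-\varepsilon)x^h_e$. There is a random roster of $h$ with*

$$\Pr(e\in S)=\bar x_e,\qquad q_e\le K\bar x_e/\varepsilon,\qquad\mathbb Eq_e^2\le K\bar x_e^2/\varepsilon .$$

**Proof.** Multiply a unit flow representing $x^h$ by $1-\varepsilon$. Add $\varepsilon/K$ units along each of the $K$ paths that consist of waiting arcs only. The new flow has value one, and $R_{ve}\ge\varepsilon/K$ for all $e$ and $v$. Apply Lemma 2. □

We can now prove the main result. It applies to every fractional solution, through a weighted average of the sizes of its entries.

**Theorem 2.** *Suppose that every employee has a $K$-state network. Let $x\in P$ and $w\ge0$, with $w\cdot x>0$, and put*

$$\kappa=\frac{\sum_{e,h}w^h_e(x^h_e)^2}{\sum_{e,h}w^h_ex^h_e}.$$

*Pairwise disjoint rosters of expected weight at least $\big(1-2(K\kappa)^{1/3}\big)\,w\cdot x$ can be sampled in polynomial time. In particular, for $D\ge8K$,*

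$$\big(1-2(K/D)^{1/3}\big)P_D\subseteq P_I.\tag{3}$$

**Proof.** Put $\varepsilon=(K\kappa)^{1/3}$. We may assume $\varepsilon<1/2$. Apply Lemma 3 to each employee. The quantities in Corollary 1 then satisfy

$$\sum_eW_e=(1-\varepsilon)\,w\cdot x,\qquad\sum_eQ_e\le\frac{K\kappa}{\varepsilon}\,w\cdot x=\varepsilon^2\,w\cdot x.$$

By the Cauchy–Schwarz inequality, $\sum_e\sqrt{W_eQ_e}\le\varepsilon\,w\cdot x$. The disjoint subsets given by Corollary 1 are rosters, and their expected weight is at least $(1-2\varepsilon)\,w\cdot x$.

For $x\in P_D$ we have $\kappa\le1/D$, whatever the weights. Since subsets of rosters are rosters, $P_I$ is described by nonnegativity and by inequalities with nonnegative coefficients. By the first part, $\big(1-2(K/D)^{1/3}\big)x$ satisfies each of them. □

Thus, once the single-employee polyhedra are enforced, no valid inequality can cut deeply into the spread part of the relaxation, however many employees it involves.

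The next consequence makes no assumption on a fractional solution. It says that any substantial gap is due to a few employees per activity. For a set $B$ of pairs $(e,h)$, let $z(B)$ be the maximum of $w\cdot x$ over the points of $P$ that vanish on $B$. Let $z_I$ be the integer optimum of the original instance.

**Corollary 2.** *For every $K$-state instance, every $w\ge0$, and every integer $D\ge8K$, there is a set $B$ containing fewer than $D$ pairs for each activity such that*

$$z_I\ge\big(1-2(K/D)^{1/3}\big)z(B).$$

**Proof.** Let $z^*$ be the minimum of $z(B)$ over all such sets. Solve the relaxation $M$ times. In each round, forbid the pairs whose values in the previous rounds sum to at least $M/D$. The previous values of an activity sum to less than $M$, so fewer than $D$ of its pairs are forbidden. Each solution therefore has weight at least $z^*$.

The entries of the average solution are at most $1/D+1/M$. As $M\to\infty$, any limit point of these averages lies in $P_D$ and has weight at least $z^*$. Apply (3). □

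We next turn to complete coverage.

**Theorem 3.** *Suppose that every employee has a $K$-state network. Let $0<\varepsilon<1$, and let $x$ satisfy*

$$x^h\in(1-\varepsilon)P^h\ \ \forall h,\qquad\sum_hx^h_e=1\ \ \forall e,\qquad x^h_e\le1/D\ \ \forall e,h.\tag{4}$$

*If $D\ge32K\varepsilon^{-3}\ln(2N)$, there are rosters covering every activity exactly once. They can be found in polynomial time with probability at least $1/2$. In particular, the integrality gap is zero for all nonnegative weights that depend only on the activity.*

**Proof.** Apply Lemma 3 to $x^h/(1-\varepsilon)$, with parameter $\varepsilon/2$. For every activity, the inclusion probabilities sum to $y=(1-\varepsilon/2)/(1-\varepsilon)>1$. All conditional probabilities are at most $\theta=2Ky/(\varepsilon D)$. Since $1-1/y\ge\varepsilon/2$,

$$\frac{(y-1)^2}{4\theta y}=\Big(1-\frac1y\Big)^2\frac{\varepsilon D}{8K}\ge\frac{\varepsilon^3D}{32K}\ge\ln(2N).$$

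By Theorem 1(ii) with $c=1$, a given activity is uncovered with probability at most $1/(2N)$. Hence all activities are covered with probability at least $1/2$. Delete the repeated assignments. □

For the problem of Arkin and Silverberg, this yields a condition that can be checked by counting. Equivalently, it is a list-coloring theorem for interval graphs.

**Corollary 3.** *Let the activities be $N$ intervals, with nonoverlap as the only rule. Let $0<\varepsilon<1$, and let $D\ge32\varepsilon^{-3}\ln(2N)$ be an integer. Suppose that each activity has at least $D$ eligible employees, and that each employee is eligible for at most $(1-\varepsilon)D$ activities containing any one instant. Then all activities can be covered.*

**Proof.** Keep exactly $D$ eligible employees for each activity, and give each of them the value $1/D$. Interval graphs are perfect, so the activities of an employee can be partitioned into at most $(1-\varepsilon)D$ rosters. Hence (4) holds, with $K=1$. □

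The exponent in Theorem 2 can be improved when time is coarse. Call the networks *daily* if their set of times is $\{0,1,\dots,m\}$. Arcs may still span any number of days.

**Theorem 4.** *Suppose that every employee has a daily $K$-state network, and that $0\le w^h_e\le1$. For every $x\in P_D$, pairwise disjoint rosters of expected weight at least*

$$w\cdot x-nm\sqrt{8K/D}$$

*can be sampled in polynomial time.*

**Proof.** Use the random walks of unit flows representing $x$, without adding waiting flow. Give each activity an independent uniform number $\eta_e\in(0,1)$, and order the activities that start together by decreasing $\eta_e$. We apply Corollary 1 in this order.

Fix an employee, an activity $e$, and a node $v$ at time $a_e$ with outflow $M_v>0$. Condition on $\eta_e=\eta$, and put $\delta=1/D$. Then $R_{ve}=f_{ve}+Y$, where

$$Y=f_{v0}+\sum_{j\ne e}f_{vj}B_j.$$

Here $f_{v0}$ is the unlabeled outflow, $j$ ranges over the activities starting at $a_e$, and the $B_j$ are independent 0–1 variables with mean $\eta$.

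Let $I=\mathbb E[1/(\delta+Y)]$. Since $f_{vj}\le\delta$,

$$\mathbb E\frac{f_{vj}B_j}{Y}=\eta\,\mathbb E\frac{f_{vj}}{f_{vj}+(Y-f_{vj}B_j)}\ge\eta f_{vj}I.$$

Also $\mathbb E[f_{v0}/Y]\ge\eta f_{v0}I$. Summing these inequalities gives $1\ge\eta(M_v-f_{ve})I$. Together with $f_{ve}I\le1$, this gives $\eta M_vI\le2$. Since $f_{ve}/(f_{ve}+Y)\le\delta/(\delta+Y)$, we obtain

$$\mathbb E\Big[\frac{f_{ve}}{R_{ve}}\ \Big|\ \eta_e\Big]\le\frac{2\delta}{\eta_eM_v}.$$

Let $b_e$ be the sum of $f_{ve}/M_v$ over all employees and all such nodes. Lemma 2 gives $\mathbb E[Q_e\mid\eta_e]\le2\delta b_e/\eta_e$. Since $\mathbb E\eta_e^{-1/2}=2$, Jensen's inequality yields $\mathbb E\sqrt{W_eQ_e}\le\sqrt{8\delta W_eb_e}$.

At most $nmK$ nodes have positive outflow, so $\sum_eb_e\le nmK$. Every path has at most $m$ arcs, so $\sum_eW_e=w\cdot x\le nm$. The Cauchy–Schwarz inequality completes the proof. □

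## 5. Worst-Case Instances

We now show that the conditions on $D$ have the right order. The constructions force each employee to make one choice that lasts for the whole horizon.

**Proposition 2.** *Let $K$ and $r$ be positive integers, and let $D=Kr$. There are a $K$-state instance, weights $w\ge0$, and a point $x\in P_D$ with $w\cdot x>0$ such that*

$$z_I\le\Big(1-\frac1{56\sqrt r}\Big)\,w\cdot x.$$

*For $K\ge2$, the networks are daily, all weights are one, and $w\cdot x=nm$.*

**Proof.** First let $K\ge2$. Take $n=2D$ employees, and one day for each set $G$ of $D$ employees. No arc joins different states. On the day of $G$, each state $k$ has $r$ one-day activities eligible to $G$, and another $r$ eligible to its complement.

Let every employee choose a state uniformly, and then choose one eligible activity of that state uniformly on each day. This gives $x^h_e=1/D$ on all eligible pairs and covers all $nm$ activities fractionally.

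Consider an integer solution in which $n_k$ employees use state $k$. Let $Y_k$ of them belong to $G$, and put $Y'_k=n_k-Y_k$. Since $\sum_kY_k=\sum_kY'_k=Kr$, the number of uncovered activities on the day of $G$ is at least

$$\sum_k\big[(r-Y_k)^++(r-Y'_k)^+\big]=\frac12\sum_k\Delta_k,\qquad\text{where }\Delta_k=|Y_k-r|+|Y'_k-r|.$$

We claim that, for a uniformly random $G$,

$$\mathbb E\Delta_k\ge\sqrt r/7.\tag{5}$$

If $|n_k-2r|\ge r$, then $\Delta_k\ge r$. Otherwise $r<n_k<3r\le3n/4$. Generate $G$ by pairing the employees at random and choosing one member of each pair by a fair coin. Let $V$ be the number of pairs with exactly one member in state $k$. Then $V\le n_k$ and

$$\mathbb EV=\frac{n_k(n-n_k)}{n-1}\ge \frac{n_k}4.$$

Given the pairing, $Y_k-Y'_k$ is a sum of $V$ independent signs. Its second moment is $V$ and its fourth moment is at most $3V^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{V/3}\ge V/\sqrt{3n_k}$. Hence $\mathbb E\Delta_k\ge\sqrt{n_k}/(4\sqrt3)$, which proves (5).

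On an average day, therefore, at least $K\sqrt r/14$ of the $2Kr$ activities are uncovered. This proves the result for $K\ge2$.

For $K=1$, start from the two-state instance, which has $n=4r$. Delete state 2 and its activities. Add $2r$ activities of weight $m$ that span the horizon and are eligible to everyone, with $x^h_e=1/(4r)$. Then $x\in P_r$ and $w\cdot x=4rm$.

In an integer solution, let $n_1\ge2r$ be the number of employees who perform no long activity, and define $Y_1$, $Y'_1$, and $\Delta_1$ from these employees. Charge each uncovered long activity one unit per day. The loss on the day of $G$ is at least

$$(n_1-2r)+(r-Y_1)^++(r-Y'_1)^+\ge\Delta_1/2.$$

By (5), the average loss is at least $\sqrt r/14$ out of $4r$. □

Taking $r=\lceil D/K\rceil$ shows that Theorem 4 is best possible up to a constant factor whenever $2\le K\le D$. The same choice of $r$, together with Theorem 2, gives the first threshold.

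**Corollary 4.** *Let $\Gamma(K,D)$ be the least $\gamma\in[0,1]$ such that $(1-\gamma)P_D\subseteq P_I$ in every $K$-state instance. Then*

$$\frac1{56\sqrt{\lceil D/K\rceil}}\le\Gamma(K,D)\le2\Big(\frac KD\Big)^{1/3}.$$

*In particular, $\Gamma(K,D)\to0$ if and only if $D/K\to\infty$.*

The last construction shows that the logarithm in Theorem 3 is needed, and that it multiplies $K$.

**Proposition 3.** *For all integers $K\ge1$ and $r\ge4$, there is a $K$-state instance with $N\le K4^r$ in which the activities cannot all be covered, although (4) has a solution with $\varepsilon=1/4$ and*

$$D\ge\frac{Kr}3\ge\frac K3\log_4\frac NK.$$

**Proof.** Let $K\ge2$. Take $2r$ blocks of $\lfloor K/2\rfloor$ employees, and put $D=r\lfloor K/2\rfloor\ge Kr/3$. No arc joins different states. For each state and each choice of $r$ blocks, create an activity on a day of its own. It can be performed only in that state, and only by members of those blocks.

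Put $x^h_e=1/D$ on the eligible pairs. The vector $x^h$ is $1/D$ times a sum of $K$ roster vectors, and $K/D\le3/4$. Hence (4) holds.

There are at most $rK$ employees, so in any integer solution some state is used by at most $r$ of them. At least $r$ blocks contain none of these employees. The activity belonging to that state and to $r$ such blocks is uncovered.

For $K=1$, take $2r$ employees and $D=r$. Create $r$ activities that span the horizon and are eligible to everyone, with $x^h_e=1/(2r)$. For each set of $r$ employees, create an activity on a day of its own, eligible to that set, with $x^h_e=1/r$. Each employee is used to the extent $1/2+1/r\le3/4$, and $N=r+\binom{2r}{r}\le4^r$. If all long activities are covered, the $r$ employees who perform them form the eligible set of a short activity, which is then uncovered. □

## 6. Conclusions

For finite-state rules that allow waiting and dropping activities, an exact description of each employee is nearly sufficient wherever the fractional solution is spread. The worst-case relative loss disappears exactly when the number of employees sharing each activity is large compared with the number of states. With a fixed amount of slack, a further logarithmic factor gives complete coverage, and this factor cannot be avoided. No two employees or activities need be alike. Theorem 1 uses no property of rosters, so it also applies to other problems in which separately generated sets compete for small capacities.

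The results have three limitations. First, they concern the relaxation with exact single-employee polyhedra, which can be stronger than a compact formulation with window and resource inequalities. Second, the value of $K$ in Proposition 1 is large for a detailed collective agreement. The bounds are therefore asymptotic, and do not numerically certify the instances of Cappanera and Gallo, which have at most 54 employees. Third, hard lower limits on workload are not covered, because the rounding drops activities.

For unit weights on daily networks with $K\ge 2$, the loss has been determined up to a constant factor. For general networks, the exponent of $K/D$ lies between $1/3$ and $1/2$, and its exact value remains open.
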